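\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cC{\mathcal{C}}
\def\Reals{\mathbb{R}}
\def\eps{\varepsilon}
\def\ip#1#2{\langle #1,#2\rangle}
\def\esssup{\mathop{\rm ess\,sup}}
\def\qed{\hfill$\Box$\medbreak}
\def\pf#1{\medskip\noindent{\it Proof#1.}\ }

\begin{document}

\noindent
DATA VOLUME AND SAMPLE SIZE PER NULL FOR MULTIPLE TESTS OF COMPOSITE
NULLS

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Suppose each of many nulls is tested with $k$ replications, false
nulls lie at a small distance $\delta$ from true ones, and the density
under a true null is only known to belong to a family $\cP$.  We
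determine how large $k$ and the total volume of data must be to obtain
a finding with small positive false discovery rate.  Both are governed
by a new efficiency bound.  If $k\delta\to h$, then no test of level
$e^{-kc}$ has power exceeding $e^{hJ(c)+o(1)}$ times its level, where
$J(c)$ is an explicit functional of $\cP$ and the score.  The bound is
attained for every convex $\cP$.  It is also attained for every $\cP$,
whatever its shape, whose log-densities on $[0,1]^d$ are bounded in a
Sobolev space of order above $d/2$, and this is false for every order
below $d/2$.  The bound gives the exact exponential growth rate of the
minimum data volume, and a sharp threshold for $k$ below which no
volume is enough.  For tests on independence, the threshold is given by
an optimal transport problem and the growth rate by its entropic
version.  In regular parametric models, one test attains the bound for
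all interior values of the nuisance parameter and all effect sizes.

\section{Introduction}
When a large number $N$ of nulls is screened, the number $k$ of
replications for each of them is often too small to reveal a
difference $\delta$ between false and true nulls.  One may still hope
that, among very many nulls, a few false ones will stand out.
\citet{chi08} asked how large $N$, or the data volume $V=kN$, has to be
for this to happen.  Let $R$ be the number of rejections and $R_0$ the
number of false ones.  His criterion, a conditional form of the
positive false discovery rate (pFDR) of \citet{storey}, is
\begin{align}
  P\bigl(\inf E[R_0/R\mid R>0,\boldsymbol X]\le\alpha\bigr)\ge p,
  \label{eq:criterion}
\end{align}
where $\boldsymbol X$ is the data and the infimum is over all multiple
testing procedures.  Let $a$ be the population fraction of false nulls
and $Q=(1/a-1)(1/\alpha-1)$.  For known distributions and $k$ slightly
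below $\delta^{-2}$, he showed that the logarithm of the minimum $N$ is
asymptotic to $(\ln Q)^2/(2kI\delta^2)$, with $I$ the Fisher
information.

Two cases were left aside there: distributions that are not fully
known, and $k$ of order $\delta^{-1}$.  They are closely linked.  For
normal means with known variance, one replication per null is enough
if $N$ is large.  With unknown variances and $t$-tests, no $N$ is
enough unless $k$ is at least about $(\ln Q)/\delta$ \citep{chi07a}.
Thresholds of this kind are also known for $F$-tests and some
Studentized tests \citep{chi07a,chi07b}, but each describes one
particular statistic.  This leaves the question of what the best
procedure can do for a general null, and what takes the place of the
Fisher information.

The answer is as follows.  Let $\cP$ be the family of null densities,
and let false nulls approach $f_0\in\cP$ with score $g$.  Let $\cV$ be
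the set of distributions $\mu$ whose maximum likelihood fit in $\cP$ is
$f_0$, and let $K(\mu)$ be the Kullback--Leibler divergence of $\mu$
from $f_0$.  Under a smoothness condition on the members of $\cP$, and
with no condition on its geometry, the minimum sample size per null and
the minimum data volume satisfy
\begin{align}
  \delta k_*\to\frac{\ln Q}{\max_{\mu\in\cV}\int g\,d\mu},\qquad
  \frac{\ln V_*}{k}\to
  \min\Bigl\{K(\mu):\mu\in\cV,\ \int g\,d\mu\ge\frac{\ln Q}{h}\Bigr\},
  \label{eq:intro}
\end{align}
where in the second limit $k\delta$ tends to a value $h$ above the
first limit.  The lower bounds apply to all procedures, including those
that pool data across nulls or know how the nuisance parameters are
distributed.

Behind \eqref{eq:intro} is the limit of the best ratio of power to
level, for exponentially small levels and alternatives at distance
$1/k$.  Classical efficiency theory \citep{bkrw} deals with fixed levels
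and distance $1/\sqrt k$.  The theory of error exponents deals with
fixed alternatives; see \citet{hoeffding} and, for arbitrary composite
nulls, \citet{degenne}.  Closest to our setting are the results that
express strong converse exponents on finite sample spaces through
weighted geometric means of null densities \citep{mosonyi,bunth,frenkel}.
We use their device for the upper bound on power.  Error exponents,
however, determine probabilities only up to factors $e^{o(k)}$, whereas
here power and level differ by a bounded factor.  The main difficulty
is to construct a test whose exponentially small rejection probability
is maximized over $\cP$ at $f_0$ to within a factor $1+o(1)$.  For
nonconvex, infinite dimensional $\cP$, we do this by adapting the
self-balancing walk of \citet{als} from discrepancy theory.

Section \ref{sec:setup} reduces the problem to the ratio of power to
level.  Section \ref{sec:main} states the general theorems and applies
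them to normal means, symmetry, independence, conditional independence,
and parametric models with varying nuisance parameters.  Section
\ref{sec:summary} contains remarks.  All proofs are in the Appendix.

\section{Preliminaries} \label{sec:setup}
Let $\cP$ be a family of probability densities on a $\sigma$-finite
measure space $\Omega$.  The null $H_i$ states that
$X_{i1},\ldots,X_{ik}$ are i.i.d.\ with a density in $\cP$.  We use the
following random effects model, with independence across $i$.  With
probability $a$, $H_i$ is false and its sample has joint density $F_a$.
Otherwise a density is drawn from a distribution $G$ on $\cP$, so that
the sample has joint density
\begin{align*}
  F_G(x_1,\ldots,x_k)=\int\prod_{j=1}^k f(x_j)\,G(df).
\end{align*}
We take $G$ to have finite support; allowing general mixtures changes
none of the results.  Throughout, $a,\alpha,p\in(0,1)$ are fixed and
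$Q>1$.

Let $N_*\le\infty$ be the smallest $N$ such that \eqref{eq:criterion}
holds for \emph{every} $G$.  Let $V_*=kN_*$, and let $k_*$ be the
smallest $k$ with $N_*<\infty$.  As in \citet{chi08}, the infimum in
\eqref{eq:criterion} is the smallest posterior probability of a null.
It is at most $\alpha$ if and only if $F_a\ge QF_G$ for some sample.
Hence, if $\pi_*$ is the infimum over $G$ of the probability that one
sample satisfies $F_a\ge QF_G$, then
\begin{align}
  \frac{p}{\pi_*}\le N_*\le 1+\frac{1}{\pi_*}\ln\frac1{1-p}.
  \label{eq:N}
\end{align}

Denote by $E_a$ the expectation under $F_a$, and by $E_f$ that for an
i.i.d.\ sample from $f$.  The central quantity is
\begin{align}
  \rho_k(c)=\sup\bigl\{E_aW:\ 0\le W\le e^{kc},\
  E_fW\le1\text{ for all }f\in\cP\bigr\},\quad c>0.
  \label{eq:rho}
\end{align}
Since $e^{-kc}W$ is a randomized test, $\rho_k(c)$ is the best ratio of
power to level at level $e^{-kc}$.

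\begin{prop} \label{prop:reduce}
  For every $c>0$, $\pi_*\ge ae^{-kc}(\rho_k(c)-Q)$.  If
  $\rho_k(c)<q<Q$, then $\pi_*\le qQe^{-kc}/(Q-q)$.
\end{prop}

The procedures in \eqref{eq:criterion} may depend on $G$, but this is
not needed when $\rho_k(c)>Q$.  Take $W$ in \eqref{eq:rho} with
$E_aW>Q$, and apply the test $e^{-kc}W$ to each null.  By Bayes rule,
this has pFDR at most $\alpha$ for every $G$, and it makes a rejection
with probability at least $p$ once $N$ is a large multiple of $e^{kc}$.

\section{Statement of main results} \label{sec:main}
\subsection{Data volume for general composite nulls}
Until Section \ref{subsec:power}, $F_a=\prod_jf_\delta(x_j)$, where
$f_\delta$ approaches some $f_0\in\cP$ as $\delta\downarrow0$.  Denote
by $P_0$ and $E_0$ the probability and expectation under $f_0$.  Write
$\mu(v)=\int v\,d\mu$ and $K(\mu)=\int\ln(d\mu/dP_0)\,d\mu$, with
$K(\mu)=\infty$ if $\mu$ is not absolutely continuous.

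\paragraph{Assumption 1.}
$f_\delta=f_0e^{\delta g_\delta}$, and there is a function $g$ such that
$E_0e^{\lambda|g|}<\infty$ for some $\lambda>0$ and
$E_0e^{\lambda|g_\delta-g|}\to1$ for every $\lambda>0$.
\medskip

Let $\ell_f=\ln(f/f_0)$, and let $\cU$ be the cone of finite sums
$\sum w_i\ell_{f_i}$ with $w_i>0$ and $f_i\in\cP$.  Define
\begin{align}
  J(c)=\inf_{u\in\cU,\ \lambda>0}
  \frac{c+\ln E_0e^{\lambda(g-u)}}{\lambda},\qquad
  J_*=\inf_{u\in\cU}\esssup_{P_0}\,(g-u).
  \label{eq:J}
\end{align}
Since $E_0g=0$ and $E_0u\le0$, we have $0\le J(c)\le J_*$.  The function
$J$ is finite, concave and nondecreasing, with $J(0+)=0$.  In
particular, it is continuous, and strictly increasing until it reaches
its supremum.  Let
\begin{align*}
  \cV=\{\text{probability measures }\mu:\
  \mu(\ell_f)\le0\text{ for all }f\in\cP\}.
\end{align*}
For finite $\Omega$, this is the logarithmic Voronoi cell of $f_0$
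\citep{alexandr}.

We call $\cP$ \emph{smooth} if $\Omega$ is $[0,1]^d$, or a finite
disjoint union of copies of it, and $\{\ln f:f\in\cP\}$ is bounded in
the Sobolev space $H^s(\Omega)$ for some $s>d/2$.  Continuous versions
of the densities are then used.  The value $d=0$ gives finite sample
spaces.  Note that every subset of a smooth family is smooth.  Thus
$\cP$ may be infinite dimensional and may have corners, crossings or
isolated points.

\begin{theorem} \label{thm:main}
  Suppose Assumption 1 holds, $k\to\infty$ and
  $k\delta\to h\in[0,\infty)$.

  (a) For every $\cP$ and $c>0$, $\limsup\rho_k(c)\le e^{hJ(c)}$.

  (b) Let $\cP$ be convex or smooth, and $E_0e^{\lambda|g|}<\infty$ for
  all $\lambda$.  Then
  \begin{gather}
    \rho_k(c)\to e^{hJ(c)}\quad\text{for every }c>0,
    \label{eq:limit}\\
    J(c)=\max\{\mu(g):\ \mu\in\cV,\ K(\mu)\le c\}.
    \label{eq:primal}
  \end{gather}
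\end{theorem}

The next result is immediate from \eqref{eq:N} and Proposition
\ref{prop:reduce}.

\begin{cor} \label{cor:volume}
  Suppose \eqref{eq:limit} holds with $h>0$.  If $h\sup_cJ(c)>\ln Q$,
  then
  \begin{align*}
    V_*=e^{kc_*+o(k)},\quad\text{where $c_*$ is the unique root of }
    hJ(c)=\ln Q.
  \end{align*}
  If $h\sup_cJ(c)<\ln Q$, then $k^{-1}\ln V_*\to\infty$.
\end{cor}

Under \eqref{eq:primal}, $c_*$ is the minimum in \eqref{eq:intro}.  The
order $d/2$ in the definition of smoothness cannot be lowered.

\begin{theorem} \label{thm:rough}
  Let $0<s<d/2$ and $h>0$.  There are a family $\cP$ on $[0,1]^d$, with
  log-densities bounded uniformly and in $H^s$, and alternatives
  $f_\delta=1+\delta g$ with $g\in C^\infty$, such that for every
  $c>0$, $J(c)>0$ but $\rho_k(c)\to1$ along $\delta=h/k$.
\end{theorem}

\subsection{Minimum sample size per null}
\begin{theorem} \label{thm:k}
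  Suppose Assumption 1 holds and $\sup|g_\delta-g|\to0$.

  (a) For every $\cP$, $\liminf_{\delta\to0}\delta k_*\ge(\ln Q)/J_*$.

  (b) If $\cP$ is smooth and $g$ is continuous, then
  $J_*=\max_{\mu\in\cV}\mu(g)$ and
  \begin{align}
    \delta k_*\to(\ln Q)/J_*. \label{eq:k}
  \end{align}
\end{theorem}

Here $1/0=\infty$ and $1/\infty=0$.  By (a) and Corollary
\ref{cor:volume}, \eqref{eq:k} also holds whenever \eqref{eq:limit}
holds for all $h$ and $\sup_cJ(c)=J_*$.

The distribution $G$ used to prove part (a) of Theorems \ref{thm:main}
and \ref{thm:k} puts mass $1-O(\delta)$ on $f_0$.  So a vanishing
fraction of atypical true nulls is enough to impose these limits, even
if their distributions are known.

\subsection{Multiple tests on normal means and on symmetry}
\begin{cor} \label{cor:normal}
  Let $\cP=\{N(0,\sigma^2):\sigma>0\}$ and $f_\delta=N(\delta,1)$.  Then
  \eqref{eq:limit} and \eqref{eq:k} hold with $J(c)=\sqrt{1-e^{-2c}}$
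  and $J_*=1$.  For $h>\ln Q$,
  \begin{align*}
    V_*=\bigl[1-(\ln Q)^2/h^2\bigr]^{-k/2+o(k)}.
  \end{align*}
\end{cor}

Thus no procedure improves on the threshold found by \citet{chi07a} for
$t$-tests.  For large $h$, the exponent is close to
$(\ln Q)^2/(2k\delta^2)$, the value for known variance.

\begin{cor} \label{cor:sym}
  Let $\cP$ consist of all densities on $\Reals$ that are symmetric
  about $0$.  Let $f_0\in\cP$ be positive and unimodal, and
  $f_\delta(x)=f_0(x-\delta)$.  Suppose $g=-f_0'/f_0$ is uniformly
  continuous and $E_0e^{\lambda|g|}<\infty$ for all $\lambda$.  Then
  \eqref{eq:limit} and \eqref{eq:k} hold, and $J(c)=J_*=2f_0(0)$ for
  $c\ge\ln2$.
\end{cor}

As $h$ crosses the threshold, $V_*$ drops from $\infty$ to at most
$2^{k+o(k)}$.  The threshold is attained by rejecting when all $k$
observations are positive.  In this sense the sign test is optimal for
every such $f_0$, including the normal.

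\subsection{Multiple tests on independence}
Let $\cC$ be the set of probability measures on $[0,1]^2$ with uniform
margins.

\begin{cor} \label{cor:indep}
  Let $f_0\equiv1$, let $g$ be continuous, and let
  $\sup|g_\delta-g|\to0$.

  (a) If $\cP$ consists of all product densities on $[0,1]^2$, then
  \eqref{eq:limit} and \eqref{eq:k} hold with
  \begin{align*}
    J(c)=\max\{\mu(g):\mu\in\cC,\ K(\mu)\le c\},\qquad
    J_*=\max_{\mu\in\cC}\mu(g).
  \end{align*}

  (b) Fix $s>3/2$ and $L>0$.  Let $\cP$ consist of the densities of
  $(X,Y,Z)\in[0,1]^3$ with $\|\ln f\|_{H^s}\le L$ under which $X$ and
  $Y$ are independent given $Z$.  Then \eqref{eq:limit},
  \eqref{eq:primal} and \eqref{eq:k} hold, $\cV$ consists of the laws
  under which $(X,Z)$ and $(Y,Z)$ are uniform, and
  \begin{align*}
    J_*=\int_0^1\max_{\mu\in\cC}\mu(g(\cdot,\cdot,z))\,dz.
  \end{align*}
\end{cor}

In (a), $J_*$ is the value of a Monge--Kantorovich problem for the
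score.  For instance, $f_\delta=1+\delta(2x-1)(2y-1)$ gives
$k_*\sim3(\ln Q)/\delta$.  The bounds are attained by rank tests, so the
margins may be unknown and may vary from null to null.  The variational
problem for $J(c)$ is the one found by \citet{woodworth} for large
deviations of linear rank statistics.  Here it bounds all tests.  In
(b), ranks are not available and the general construction is needed.

\subsection{Asymptotics of power with unknown nuisance parameters}
\label{subsec:power}
The tests behind Theorem \ref{thm:main}(b) are valid over all of $\cP$,
but are tuned to $f_0$.  In parametric models the tuning can be removed
at no cost.  Let $D\subset\Reals^r$ be compact and convex, with nonempty
interior $D^\circ$.

\paragraph{Assumption 2.}
The densities $f_{\theta,\eta}$, $(\theta,\eta)\in[0,1]\times D$, are
positive, and $\ell(\theta,\eta,x)=\ln f_{\theta,\eta}(x)$ is $C^3$ in
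$(\theta,\eta)$.  Its derivatives of orders 1 to 3 are bounded by a
function $M(x)$ with $\sup_\eta E_{0,\eta}e^{\lambda M}<\infty$ for some
$\lambda>0$.  The $f_{0,\eta}$ are distinct and have positive definite
Fisher information for $\eta$.
\medskip

Let $\cP=\{f_{0,\eta}:\eta\in D\}$.  Define $J_\eta(c)$ by \eqref{eq:J},
with $f_0=f_{0,\eta}$ and $g=\partial_\theta\ell(0,\eta,\cdot)$.

\begin{theorem} \label{thm:adapt}
  Under Assumption 2, for each $c>0$ there are statistics $W_k$,
  depending only on $c$ and the model, that satisfy the constraints in
  \eqref{eq:rho} and
  \begin{align}
    E_{\theta,\eta}W_k\to e^{tJ_\eta(c)}\quad\text{whenever }
    \eta\in D^\circ,\ k\to\infty,\ k\theta\to t\in[0,\infty).
    \label{eq:adapt}
  \end{align}
  Suppose further that each false null has its own parameter
  $(\delta\zeta,\eta)$, with $(\zeta,\eta)$ drawn from a distribution
  $\Pi$ on $[0,1]\times D^\circ$.  Then, as $\delta\to0$ and
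  $k\delta\to h>0$,
  \begin{align*}
    \rho_k(c)\to\Psi(c):=\int e^{h\zeta J_\eta(c)}\,\Pi(d\zeta,d\eta).
  \end{align*}
  If $\sup\Psi>Q$, then $V_*=e^{kc_*+o(k)}$, where $c_*$ is the unique
  root of $\Psi(c)=Q$.
\end{theorem}

The classical bound is the first order term of $J_\eta$ at $c=0$.

\begin{prop} \label{prop:small}
  Under Assumption 2, for $\eta\in D^\circ$, $J_\eta(c)^2/(2c)$ tends as
  $c\to0$ to the efficient information
  $\min_wE_{0,\eta}(\partial_\theta\ell-w^T\nabla_\eta\ell)^2$.
\end{prop}

\section{Summary and remarks} \label{sec:summary}
When $k$ is of order $\delta^{-1}$, the data volume for a composite null
is governed by $J(c)$ and the sample size per null by $J_*$.  The
efficient information comes from approximating the score by nuisance
scores in $L^2$.  In contrast, $J_*$ comes from a one-sided uniform
approximation by null log-likelihood ratios.  This is why a nuisance
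parameter that is orthogonal to the score, such as a normal variance,
can make the difference between a finite and an infinite data volume.

Sequential sampling with at most $k$ replications per null does not
change $c_*$.  Suppose a design examines at most $N$ nulls and, with
probability $p$, finds one whose posterior probability is at most
$\alpha$.  Complete all $N$ samples.  By Markov's inequality,
\eqref{eq:criterion} then holds for any $\alpha'>\alpha$ with
probability $p(1-\alpha/\alpha')$.  It remains to note that $c_*$ is
continuous in $\alpha$ and does not depend on $p$.

Several questions are not settled here.  They include the borderline
order $s=d/2$, the subexponential factor in $V_*$, adaptation to $f_0$
for general smooth nulls, and the range
$\delta^{-1}\ll k\ll\delta^{-2}$ for composite nulls.

\appendix
\section*{Appendix: technical details}
\setcounter{section}{1}\setcounter{subsection}{0}
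\setcounter{equation}{0}\setcounter{lemma}{0}

Two standard facts are used repeatedly.  The first is the minimax
theorem \citep{fan}.  If $\Phi(x,y)$ is real valued and affine in each
argument, $x$ ranges over a compact convex set on which $\Phi$ is upper
semicontinuous, and $y$ ranges over a convex set, then
$\max_x\inf_y\Phi=\inf_y\max_x\Phi$.  The second is that, if
$E_0e^{\lambda|v|}<\infty$ for some $\lambda>0$, then for $c>0$,
\begin{align}
  \sup\{\mu(v):K(\mu)\le c\}
  =\inf_{\lambda>0}\frac{c+\ln E_0e^{\lambda v}}{\lambda}.
  \label{eq:gibbs}
\end{align}
This follows from
$\ln E_0e^{\lambda v}=\sup_\mu[\lambda\mu(v)-K(\mu)]$ by taking a
supporting line to the left side, which is concave in $c$.  By
\eqref{eq:gibbs} and Assumption 1,
\begin{align}
  \mu(|g_\delta-g|)\to0\quad\text{if }K(\mu)<\infty.
  \label{eq:L1}
\end{align}

\subsection{Proof of Proposition \ref{prop:reduce}}
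Let $A_G=\{F_a\ge QF_G\}$, and let $P_a$ be the law with density $F_a$.
Since $Q>1$, the probability of $A_G$ under the model lies between
$aP_a(A_G)$ and $P_a(A_G)$.  For $W$ as in \eqref{eq:rho},
\begin{align*}
  E_aW-Q\le\int W(F_a-QF_G)\le e^{kc}P_a(A_G),
\end{align*}
which gives the first claim.  The tests $0\le\phi\le1$ form a weak*
compact set, so
\begin{align*}
  \Delta:=\inf_G\int(F_a-qF_G)_+
  =\max_\phi\bigl[E_a\phi-q\sup_{f\in\cP}E_f\phi\bigr].
\end{align*}
Let $\phi$ be a maximizer.  As $\Delta\ge0$, $E_f\phi\le E_a\phi/q$ for
all $f\in\cP$.  If $E_a\phi\ge qe^{-kc}$, then $W=q\phi/E_a\phi$ would
give $\rho_k(c)\ge q$.  Hence $\Delta\le E_a\phi<qe^{-kc}$.  The second
claim follows from $\int(F_a-qF_G)_+\ge(1-q/Q)P_a(A_G)$. \qed

\subsection{Proofs for arbitrary and convex nulls}
\pf{ of Theorems \ref{thm:main}(a) and \ref{thm:k}(a)}
Let $u=\sum w_i\ell_{f_i}\in\cU$.  For small $\delta$, let $G$ put mass
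$\delta w_i$ on $f_i$ and the remaining mass on $f_0$.  By the inequality
of arithmetic and geometric means,
$F_G\ge\prod_jf_0(x_j)e^{\delta u(x_j)}$.  Therefore, for all $k$, on
the set where $F_a>0$,
\begin{align}
  F_a/F_G\le\exp\Bigl\{\delta\sum_j(g_\delta-u)(x_j)\Bigr\}.
  \label{eq:amgm}
\end{align}
If $t>J_*$, then $u$ can be chosen so that $g_\delta-u\le t$ a.e.\ for
small $\delta$.  Then $A_G$ has probability 0 whenever
$k\delta t<\ln Q$.  This proves Theorem \ref{thm:k}(a).

If $t>J(c)$, choose $u$ and $\lambda$ with
$c':=\lambda t-\ln E_0e^{\lambda(g-u)}>c$.  Fix $\eps>0$.  By Chernoff's
bound and Assumption 1, for small $\delta$, each of the events
$\{\sum(g-u)(x_j)>kt\}$ and $\{\sum|g_\delta-g|(x_j)>k\eps\}$ has
$P_0^k$-probability at most $e^{-kc'}$.  Let $A$ be their union.  By
H\"older's inequality with a large fixed exponent $n$,
\begin{align*}
  P_a(A)\le P_0^k(A)^{1-1/n}\bigl(E_0e^{n\delta g_\delta}\bigr)^{k/n}
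  =o(e^{-kc}).
\end{align*}
By \eqref{eq:amgm}, any $W$ in \eqref{eq:rho} satisfies
$E_aW\le e^{k\delta(t+\eps)}+e^{kc}P_a(A)$.  Theorem \ref{thm:main}(a)
follows. \qed

\begin{lemma} \label{lem:dual}
  If $\mu\in\cV$ and $K(\mu)\le c$, then $\mu(g)\le J(c)$.  Conversely,
  suppose $E_0e^{\lambda|g|}<\infty$ for all $\lambda$, and each
  $\ell_f$ with $f\in\cP'\subset\cP$ is bounded below.  Then there is
  $\mu$ with $K(\mu)\le c$, $\mu(g)\ge J(c)$, and $\mu(\ell_f)\le0$ for
  all $f\in\cP'$.
\end{lemma}

\pf{}
The first claim follows from
$\lambda\mu(g)\le\lambda\mu(g-u)\le K(\mu)+\ln E_0e^{\lambda(g-u)}$.
The densities with $K\le c$ form a convex, weakly compact subset of
$L^1(P_0)$.  On this set $\mu(g)$ is continuous, since by
\eqref{eq:gibbs} it is the uniform limit of the integrals of truncations
of $g$.  For $f\in\cP'$, $\mu(\ell_f)$ is finite and lower
semicontinuous.  Let $u$ range over the cone generated by $\cP'$.  Then
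\begin{align*}
  \max_\mu\inf_u\mu(g-u)=\inf_u\max_\mu\mu(g-u)\ge J(c)
\end{align*}
by \eqref{eq:gibbs}.  The inner infimum on the left is $\mu(g)$ if
$\mu(\ell_f)\le0$ on $\cP'$, and $-\infty$ otherwise. \qed

\pf{ of Theorem \ref{thm:main}(b) for convex $\cP$}
The argument is the usual one for reverse information projections
\citep{grunwald,larsson}.  Apply Lemma \ref{lem:dual} at any $c'>0$,
with $\cP'=\{(1-\eps)f_0+\eps f:f\in\cP,\ 0<\eps\le1/2\}$.  The function
$\eps^{-1}\ln(1+\eps(f/f_0-1))$ is at least $-2$ and has nonpositive
$\mu$-integral.  By Fatou's lemma, $\mu(f/f_0)\le1$ for all $f\in\cP$.
By Jensen's inequality $\mu\in\cV$, which proves \eqref{eq:primal}.

Now let $c'<c$ and $\varphi=d\mu/dP_0$, with $\varphi=0$ where $f_0=0$.
Let $W=\prod_j\varphi(x_j)$ if this is at most $e^{kc}$, and $W=0$
otherwise.  Then $E_fW\le\mu(f/f_0)^k\le1$.  Also, $E_aW$ is the
$\mu^k$-integral of $\exp\{\delta\sum g_\delta(x_j)\}$ over
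$\{\sum\ln\varphi(x_j)\le kc\}$.  By the law of large numbers and
\eqref{eq:L1}, $\liminf E_aW\ge e^{hJ(c')}$.  Let $c'\uparrow c$. \qed

\subsection{Proofs for smooth and rough nulls}
Without convexity, $\mu(f/f_0)$ may exceed 1, and the product statistic
above is no longer valid.  We replace $\mu^k$ by the law of a dependent
sample whose sums fluctuate much less.  The sampling rule in the next
lemma is the walk of \citet{als}, used to choose one of two candidates
as in kernel thinning \citep{dwivedi}.  The bound (iii) is for the sum
centered at its exact $\mu$-mean, and (ii) shows that the dependence
costs little in likelihood.

\begin{lemma} \label{lem:walk}
  Let $\mu$ be a probability measure on $\Omega$, and $\xi$ a measurable
  map into a separable Hilbert space with $\int\xi\,d\mu=0$ and
  $\|\xi\|\le\tau\le1/5$.  Put $S=\sum_{j=1}^k\xi(x_j)$.  There is a
  measure $\Lambda$ on $\Omega^k$ such that

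  (i) $1-\tau^2-2ke^{3-1/\sqrt\tau}\le\Lambda(\Omega^k)\le1$;

  (ii) $\Lambda\le(1+\sqrt\tau)^k\mu^k$, and each one dimensional margin
  of $\Lambda$ is at most $2\mu$;

  (iii) $\|S\|\le\sqrt k$ a.e., and
  $\int e^{\ip uS}d\Lambda\le e^{3\|u\|^2}$ whenever $\|u\|\le1$.
\end{lemma}

\pf{}
Let $S_0=0$.  At step $j$, draw $Y,Y'$ i.i.d.\ from $\mu$, independently
of the past, and put
\begin{align*}
  w=\frac{\xi(Y)+\xi(Y')}2,\quad v=\frac{\xi(Y)-\xi(Y')}2,\quad
  b=\ip{S_{j-1}}v.
\end{align*}
Call the step good if $|b|\le\sqrt\tau$.  Set $X_j=Y$ with probability
$(1-b)/2$ if the step is good, and with probability $1/2$ if it is not.
Otherwise set $X_j=Y'$.  Let $S_j=S_{j-1}+\xi(X_j)$, and let $B_j$ be
the event that the first $j$ steps are good.  Let $\Lambda$ be the law
of $(X_1,\ldots,X_k)$ restricted to $B_k\cap\{\|S_k\|^2\le k\}$.

In a good step, each candidate is chosen with probability at most
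$(1+\sqrt\tau)/2$.  This gives (ii).  We next show by induction that
\begin{align}
  E\bigl[e^{\ip u{S_j}};B_j\bigr]\le e^{3\|u\|^2}
  \quad\text{for all }\|u\|\le1.
  \label{eq:mgf}
\end{align}
Put $y=\ip uw$ and $z=\ip uv$.  In a good step $\xi(X_j)=w+\sigma v$,
where the sign $\sigma$ has conditional mean $-b$.  By Hoeffding's
lemma, $e^{\sigma z}$ has conditional mean at most $e^{-bz+z^2/2}$.
Hence the left side of \eqref{eq:mgf} is at most
\begin{align*}
  E\bigl[\exp\{\ip{u-zv}{S_{j-1}}+y+z^2/2\};B_{j-1}\bigr].
\end{align*}
Now $\|u-zv\|^2=\|u\|^2-(2-\|v\|^2)z^2\le\|u\|^2-z^2$.  Condition on
$(Y,Y')$ and apply the induction hypothesis to $u-zv$.  This gives the
bound $e^{3\|u\|^2}Ee^{y-5z^2/2}$.  Since $|y|,|z|\le1/5$ and
$e^t\le1+t+t^2$ for $|t|\le1$,
\begin{align*}
  e^{y-5z^2/2}\le1+y-\tfrac52z^2+2y^2+\tfrac{25}2z^4
  \le1+y+2y^2-2z^2.
\end{align*}
As $Ey=0$ and $Ey^2=Ez^2$, \eqref{eq:mgf} follows, and with it (iii).

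Apply \eqref{eq:mgf} at time $j-1$ to $u=\pm v/\tau$, given $(Y,Y')$.
By Markov's inequality, $P(B_{j-1}\setminus B_j)\le2e^{3-1/\sqrt\tau}$.
Finally,
\begin{align*}
  E\|S_j\|^2\le E\|S_{j-1}\|^2-2E[b^2;|b|\le\sqrt\tau]+\tau^2,
\end{align*}
so $P(\|S_k\|^2>k)\le\tau^2$.  This proves (i). \qed

\begin{lemma} \label{lem:smooth}
  Let $\cP$ be smooth and $\mu=(1-\eps)\mu_0+\eps P_0$, with
  $\mu_0\in\cV$ and $0<\eps<1$.  There are measures $\Lambda_k$ on
  $\Omega^k$ with total mass tending to 1, $\Lambda_k\le e^{o(k)}\mu^k$,
  and margins at most $2\mu$, such that
  \begin{align}
    \sup_{f\in\cP}\int\exp\Bigl\{\sum_j\ell_f(x_j)\Bigr\}d\Lambda_k
    \le1+o(1).
    \label{eq:valid}
  \end{align}
  For each $\mu$-integrable $v$, $k^{-1}\sum v(x_j)\to\mu(v)$ in
  $\Lambda_k$-measure.
\end{lemma}

\pf{}
Let $\|\cdot\|_2$ be the norm of $L^2(P_0)$.  The $\ell_f$ are uniformly
bounded, so for some $\gamma>0$ and all $f\in\cP$,
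\begin{align}
  \mu(\ell_f)\le\eps E_0\ell_f
  =-\eps E_0(e^{\ell_f}-1-\ell_f)\le-\gamma\|\ell_f\|_2^2.
  \label{eq:margin}
\end{align}
Fix $s'\in(d/2,s)$ and put $\kappa=1-s'/s$.  By Sobolev embedding and
interpolation \citep{adams}, and because $f_0$ is bounded away from 0,
\begin{align*}
  \sup|u|\le C'\|u\|_{H^{s'}}\le C\|u\|_{H^s}^{1-\kappa}\|u\|_2^\kappa.
\end{align*}
Give $H^s$ the equivalent Hilbert norm
\begin{align*}
  \|u\|^2=k^{-\kappa/5}\|u\|_{H^s}^2+k^{2/5}\|u\|_2^2.
\end{align*}
Then $\sup|u|\le Ck^{-\kappa/10}\|u\|$.  Hence
$u(x)-\mu(u)=\ip u{\xi(x)}$, where $\int\xi\,d\mu=0$ and
$\|\xi\|\le\tau:=2Ck^{-\kappa/10}$.  For large $k$, let $\Lambda_k$ be
given by Lemma \ref{lem:walk}.  Its mass, density and margins are as
claimed.

Fix $f\in\cP$ and put $n=\|\ell_f\|$.  Let
$r_k=k^{-\kappa/5}\sup_f\|\ell_f\|_{H^s}^2$, so that $r_k\to0$.  By
\eqref{eq:margin},
\begin{align*}
  \sum_j\ell_f(x_j)=\ip{\ell_f}S+k\mu(\ell_f)
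  \le\ip{\ell_f}S-\gamma k^{3/5}(n^2-r_k)_+.
\end{align*}
If $n\le1$, then by (iii) the integral in \eqref{eq:valid} is at most
$\exp\{3n^2-\gamma k^{3/5}(n^2-r_k)_+\}\le e^{3r_k}$.  If $n>1$, then
the sum is a.e.\ at most $n\sqrt k-\gamma k^{3/5}n^2/2\le0$.  Both bounds
hold for all large $k$, uniformly in $f$.  This proves \eqref{eq:valid}.

For bounded $v$, the last claim follows from Hoeffding's inequality
under $\mu^k$ and $\Lambda_k\le e^{o(k)}\mu^k$.  It extends to integrable
$v$ by truncation, since the margins are at most $2\mu$. \qed

\pf{ of Theorem \ref{thm:main}(b) for smooth $\cP$}
Lemma \ref{lem:dual} with $\cP'=\cP$ gives \eqref{eq:primal}.  Let
$c'<c$, let $\mu_0$ attain $J(c')$, and take $\mu$ and $\Lambda_k$ from
Lemma \ref{lem:smooth}.  Then $K(\mu)<c$.  The density
$d\Lambda_k/dP_0^k$ is at most $e^{o(k)}\prod_j(d\mu/dP_0)(x_j)$, so it
exceeds $e^{kc}$ only on a set of $\Lambda_k$-measure $o(1)$.  Set it to
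0 there, and divide it by a constant $1+o(1)\ge1$ that bounds the left
side of \eqref{eq:valid}.  The resulting $W$ satisfies the constraints
in \eqref{eq:rho}.  By Lemma \ref{lem:smooth} and \eqref{eq:L1},
$k^{-1}\sum g_\delta(x_j)\to\mu(g)$ in $\Lambda_k$-measure.  Thus
$\liminf E_aW\ge e^{h(1-\eps)J(c')}$.  Let $\eps\downarrow0$ and
$c'\uparrow c$. \qed

\pf{ of Theorem \ref{thm:k}(b)}
Each $g-u$ is continuous and $P_0$ has full support.  The minimax
theorem on the weakly compact set of all probability measures on
$\Omega$ gives $J_*=\max_\cV\mu(g)$.  Let $\mu_0$ be a maximizer, which
may be singular, and take $\Lambda_k$ from Lemma \ref{lem:smooth}.

The $\ell_f$ are equicontinuous by Sobolev embedding.  Partition
$\Omega$ into finitely many cubes on each of which $g$ and all $\ell_f$
oscillate by at most $k^{-2}$.  Within each product of $k$ cubes, spread
the mass of $\Lambda_k$ in proportion to $P_0^k$.  The new measure has a
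bounded density $W$ with respect to $P_0^k$.  By Lemma \ref{lem:smooth},
as $k\delta\to h$,
\begin{align*}
  \sup_fE_fW\le1+o(1),\qquad\liminf E_aW\ge e^{h(1-\eps)J_*}.
\end{align*}
If $hJ_*>\ln Q$ and $\eps$ is small, then Proposition \ref{prop:reduce}
gives $N_*<\infty$ for $k=\lceil h/\delta\rceil$ and small $\delta$.
Together with part (a), this proves \eqref{eq:k}. \qed

\pf{ of Theorem \ref{thm:rough}}
We use the familiar device of small bumps with random signs.  Let
$f_0\equiv1$.  Let $g$ and $\psi$ be nonzero $C^\infty$ functions with
integral 0 and absolute value at most 1, such that $g$ vanishes on the
half of $[0,1]^d$ where the first coordinate is at least $1/2$, and
$\psi$ has compact support in $(0,1)^d$.  For each $k$, put
\begin{align*}
  m=2\lceil k^{1/(2s)}\rceil,\qquad b^2=\beta/k,\qquad
  \beta=8h\Big/\!\int\psi^2.
\end{align*}
Divide that half into cubes of side $1/m$, and let $\psi_i$ be the copy
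of $\psi$ fitted to the $i$th cube.  Let $\cP$ consist of $f_0$ and all
\begin{align*}
  f_{k,\sigma}=1+(h/k)g+b\sum_i\sigma_i\psi_i,\qquad\sigma_i=\pm1,
\end{align*}
with $k$ so large that $h/k$ and $b$ are at most $1/2$.  The function
$\sum_i\ln(1+b\sigma_i\psi_i)$ has $H^j$ norm $O(bm^j)$ for each integer
$j\ge0$.  By interpolation, its $H^s$ norm is $O(bm^s)=O(1)$.  So the
log-densities are bounded as required.

Let $\mu$ have density $1+tg$, $0<t\le1$.  Since
$\ln(1+z)\le z-z^2/4$ for $|z|\le1/2$,
\begin{align*}
  \mu(\ln f_{k,\sigma})\le\frac hk-\frac{b^2}8\int\psi^2=0.
\end{align*}
Thus $\mu\in\cV$.  Taking $t$ small in Lemma \ref{lem:dual} gives
$J(c)>0$.

Let $\delta=h/k$, and let $G$ be uniform on the $f_{k,\sigma}$ for this
$k$.  Then $F_G/F_a$ is a product over the small cubes of the factors
\begin{align*}
  \frac12\prod_j(1+b\psi_i(x_j))+\frac12\prod_j(1-b\psi_i(x_j)).
\end{align*}
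For a cube with $n_i$ observations, the factor is 1 if $n_i\le1$, and is
always at least $(1-b^2)^{n_i/2}$.  Hence $F_G/F_a\ge(1-b^2)^n$, where
$n$ counts the observations that fall into an already occupied cube.
Since $k/m^d\to0$, for each $\eps>0$,
\begin{align*}
  P_a(n\ge\eps k)\le2^k(k/m^d)^{\eps k}=o(e^{-kc}).
\end{align*}
Therefore $1\le\rho_k(c)\le e^{\beta\eps}+o(1)$. \qed

\subsection{Proofs for normal means, symmetry and independence}
\pf{ of Corollary \ref{cor:normal}}
Here $g(x)=x$.  If $\sigma^{-2}=1-2\eps$, then
$\ell_f=\eps x^2+\frac12\ln(1-2\eps)$.  So for $w>0$, $w(x^2-1)$ is a
uniform limit of members of $\cU$.  Taking $w=1/2$ gives $J_*\le1$.  Let
$t=\sqrt{1-e^{-2c}}$, $w=t/2$ and $\lambda=t/(1-t^2)$.  The density
ratio of $N(t,1-t^2)$ to $N(0,1)$ is
$\exp\{c+\lambda[x-w(x^2-1)-t]\}$.  It has mean 1 under $P_0$, so
$J(c)\le t$.

For $0<t'<t$, let $A=\{\sum x_j\ge t'(k\sum x_j^2)^{1/2}\}$.  Under every
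null, $A$ is independent of $\sum x_j^2$, and has the probability of a
spherical cap, $P(A)=(1-t'^2)^{k/2+o(k)}$.  Thus $W=\mathbf 1_A/P(A)$
satisfies the constraints in \eqref{eq:rho} for large $k$, and
\begin{align*}
  E_aW\ge E_0\exp\Bigl\{\delta t'\Bigl(k\sum X_j^2\Bigr)^{1/2}
  -k\delta^2/2\Bigr\}\ge e^{ht'}-o(1).
\end{align*}
By Theorem \ref{thm:main}(a), \eqref{eq:limit} holds with $J(c)=t$.  So
$\sup J=J_*=1$. \qed

\pf{ of Corollary \ref{cor:sym}}
As $g_\delta(x)$ is the average of $g$ over $[x-\delta,x]$, it tends to
$g$ uniformly.  Since $\cP$ is convex, \eqref{eq:limit} holds.  Let
$\mu$ be the law of $|X|$ for $X\sim f_0$.  Each $\ell_f$ is even, so
$\mu(\ell_f)=E_0\ell_f\le0$.  Also $K(\mu)=\ln2$ and
$\mu(g)=E_0|g|=2f_0(0)$.  Thus $J(\ln2)\ge2f_0(0)$.  Taking
$f\propto f_0e^{\eps|g|}$ and $u=\ell_f/\eps$ gives
$J_*\le\eps^{-1}\ln E_0e^{\eps|g|}$, which tends to $E_0|g|$. \qed

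\pf{ of Corollary \ref{cor:indep}}
(a) Let $\cP'$ consist of the densities $1+v(x)$ and $1+v(y)$, with
$\int v=0$ and $|v|\le1/2$.  If $\mu(\ln(1\pm\eps v))\le0$ for all small
$\eps$, then $\mu(v)=0$.  So Lemma \ref{lem:dual} gives $\mu\in\cC$ with
$K(\mu)\le c$ and $\mu(g)\ge J(c)$.

Next take any $\mu\in\cC$.  Let $\mu_{il}$ be its masses on the regular
$m\times m$ grid, and
$K_m=\sum\mu_{il}\ln(m^2\mu_{il})\le\min\{K(\mu),\ln m\}$.  Ignoring
fewer than $m$ observations, assume $k=mn$.  Round $(k\mu_{il})$ to an
integer table $(n_{il})$ with all row and column sums equal to $n$.
Split the ranks of each coordinate into $m$ consecutive blocks of size
$n$.  Let $A$ be the event that the table of counts by blocks is
$(n_{il})$.  Under every null,
\begin{align*}
  P(A)=\frac{(n!)^{2m}}{k!\prod n_{il}!}=e^{-kK_m+o(k)}.
\end{align*}
Under $P_0$, $A$ is independent of the order statistics of the two
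coordinates, and in probability these are uniformly close to $j/k$.
Given $A$, the sample mean of $g$ is therefore at least
$\mu(g)-\omega_m-o_p(1)$, where $\omega_m\to0$ is the largest
oscillation of $g$ on a grid cell.  Taking $W=\mathbf 1_A/P(A)$ gives
\begin{align*}
  \liminf\rho_k(c)\ge e^{h(\mu(g)-\omega_m)}\quad\text{for }c>K_m.
\end{align*}
With Theorem \ref{thm:main}(a) and the continuity of $J$, this proves
\eqref{eq:limit}, the formula for $J(c)$, and
$\sup J\ge T:=\max_\cC\mu(g)$.

By Kantorovich duality, for $t>T$ there are continuous $v_1,v_2$ with
integral 0 such that $g(x,y)\le t+v_1(x)+v_2(y)$.  The function
$v_1(x)+v_2(y)$ is the uniform limit of
$\eps^{-1}\ln[(1+\eps v_1(x))(1+\eps v_2(y))]\in\cU$.  So $J_*\le T$,
and hence $\sup J=J_*=T$.

(b) The family is smooth, so only $\cV$ has to be found.  Each $\ell_f$
has the form $v_1(x,z)+v_2(y,z)$.  If $\mu$ has the stated margins, then
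$\mu(\ell_f)=E_0\ell_f\le0$.  Conversely, let $v$ be a $C^\infty$
function of $(x,z)$ or of $(y,z)$ with integral 0.  Then
$1\pm\eps v\in\cP$ for small $\eps$, so $\mu(v)=0$ for $\mu\in\cV$.  The
formula for $J_*$ follows by conditioning on $Z$. \qed

\subsection{Proofs for the asymptotics of power}
\pf{ of Theorem \ref{thm:adapt}}
Fix $c$ and a small $\eps>0$.  In Steps 1 to 3, also fix
$\eta_0\in D^\circ$, and let $P_0$, $g$, $K$ and $J$ refer to $\eta_0$.
For a measure $\mu$, put
\begin{align*}
  L_\mu(\eta)=\mu\bigl(\ell(0,\eta,\cdot)-\ell(0,\eta_0,\cdot)\bigr).
\end{align*}
Let $\psi$ be a bounded vector function with $E_0\psi=0$ and
$E_0[\nabla_\eta\ell(0,\eta_0,\cdot)\psi^T]$ invertible.  A truncated
and centered score will do.

\smallskip\noindent
\emph{Step 1: $J_\eta(c)$ is upper semicontinuous at $\eta_0$.}
Take $u$ and $\lambda$ that give a finite value in \eqref{eq:J}.  Change
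the base point from $\eta_0$ to $\eta$, keeping the $w_i$ and $f_i$.
This changes $g-u$ and $\ln f_0$ by at most $C|\eta-\eta_0|M$.  For
$\lambda'<\lambda$, the new expectation of $e^{\lambda'(g-u)}$ tends to
the old one as $\eta\to\eta_0$, by H\"older's inequality and dominated
convergence.  Let $\lambda'\uparrow\lambda$.

\smallskip\noindent
\emph{Step 2: a nearly optimal $\mu$ with a strict maximum.}
We find $\mu$ with density bounded away from 0 and $\infty$, $K(\mu)<c$
and $\mu(g)>J(c)-\eps$, such that $L_\mu$ has its unique maximum at
$\eta_0$ and $A=-\nabla^2L_\mu(\eta_0)$ is positive definite.

Let $\eta_1,\eta_2,\ldots$ be dense in $D$.  By \eqref{eq:gibbs},
$\mu(M)$ is bounded on $\{K\le c+1\}$.  Apply the minimax theorem to the
closure of the bounded convex set
$\{(\mu(g),L_\mu(\eta_1),\ldots,L_\mu(\eta_n)):K(\mu)\le c\}$, as in
Lemma \ref{lem:dual}, and then truncate.  This gives $\mu_n$ with
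bounded density such that
\begin{align*}
  K(\mu_n)<c+1/n,\quad\mu_n(g)>J(c)-1/n,\quad
  \max_{i\le n}L_{\mu_n}(\eta_i)<1/n.
\end{align*}
The $L_{\mu_n}$ are bounded in $C^3(D)$.  Along a subsequence they
converge in $C^2(D)$ to a function $L\le0$ with $L(\eta_0)=0$.  In
particular $\nabla L_{\mu_n}(\eta_0)\to0$.  For small $t>0$, put
\begin{align*}
  \mu=(1-t)\mu_n+(t+b_n^T\psi)P_0,
\end{align*}
where $b_n\to0$ is chosen to make $\nabla L_\mu(\eta_0)=0$.  As
$n\to\infty$, $L_\mu\to(1-t)L+tL_{P_0}$ in $C^2(D)$.  By Assumption 2,
this limit has a unique and nondegenerate maximum at $\eta_0$.  Also,
$K(\mu)\le(1-t)c+o(1)$ and $\mu(g)\ge(1-t)J(c)-o(1)$.  So a large $n$
works.

\smallskip\noindent
\emph{Step 3: a local test.}
Fix a small $\gamma>0$, depending on $A$ and $\eps$ as specified below.
Let $\hat x$ be the empirical measure of a sample $x$.  Let $T$ be the
set of samples with
\begin{gather*}
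  (1-\gamma)A\le-\nabla^2L_{\hat x}\le(1+\gamma)A\ \text{ on }U,\qquad
  L_{\hat x}\le-2\kappa\ \text{ on }D\setminus U,\\
  \hat x(g)\ge\mu(g)-\eps,\qquad\hat x(M)\le\mu(M)+1.
\end{gather*}
Here the ball $U$ about $\eta_0$ and $\kappa>0$ are chosen so that $\mu$
satisfies these inequalities with room to spare.  For $\eta$ in a smaller
ball $U'$ about $\eta_0$, put
\begin{align*}
  B_\eta=T\cap\{\sqrt k\,|\nabla L_{\hat x}(\eta)|\le\gamma\}.
\end{align*}
Let $\mu_\eta=\mu+(b(\eta)^T\psi)P_0$, with $b(\eta)$ chosen so that
$\nabla L_{\mu_\eta}(\eta)=0$.  Then $b(\eta)\to0$ as $\eta\to\eta_0$.
If $U'$ is small, the following hold uniformly in $\eta\in U'$.  By the
uniform law of large numbers, $\mu_\eta^k(T)\to1$.  By the central limit
theorem, $\mu_\eta^k(B_\eta)$ is then bounded away from 0 for large $k$.
The divergence of $\mu_\eta$ from $f_{0,\eta}$ is at most some $c'<c$.
The uniformity holds because the densities $d\mu_\eta/dP_0$ are
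uniformly bounded and $M$ has all moments.  By change of measure,
\begin{align}
  P_{0,\eta}(B_\eta)\ge e^{-kc'-o(k)}. \label{eq:B}
\end{align}
Shrink $U'$ further, using the bound on $\hat x(M)$ and Step 1, so that
for $x\in T$, $\eta\in U'$ and small $\theta$,
\begin{align}
  L_{\hat x}(\eta)\ge-\kappa,\qquad
  \sum_j\ln\frac{f_{\theta,\eta}}{f_{0,\eta}}(x_j)
  \ge k\theta(J_\eta(c)-4\eps).
  \label{eq:gain}
\end{align}

For continuous $0\le\chi\le1$ with compact support in $U'$, define
\begin{align*}
  W_\chi=\Bigl(\frac k{2\pi}\Bigr)^{r/2}(\det A)^{1/2}
  \int\chi(\eta)\frac{\mathbf 1_{B_\eta}}{P_{0,\eta}(B_\eta)}\,d\eta.
\end{align*}
By \eqref{eq:B}, $W_\chi\le e^{kc'+o(k)}$.  On $B_\eta$, the
log-likelihood ratio of $\eta'$ to $\eta$ is
$k[L_{\hat x}(\eta')-L_{\hat x}(\eta)]$.  It is at most $-k\kappa$ if
$\eta'\notin U$.  If $\eta'\in U$ and $z=\sqrt k(\eta'-\eta)$, then by
Taylor expansion it differs from $-z^TAz/2$ by at most
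$\gamma(|z|+z^TAz/2)$.  The same bounds hold for
$\ln[P_{0,\eta'}(B_\eta)/P_{0,\eta}(B_\eta)]$.  Choose $\gamma$ so small
that both integrals
\begin{align*}
  (2\pi)^{-r/2}(\det A)^{1/2}
  \int\exp\{-z^TAz/2\pm\gamma(|z|+z^TAz/2)\}\,dz
\end{align*}
are within $\eps$ of 1.  Changing variables from $\eta$ to $z$ and using
the uniform continuity of $\chi$, we get
\begin{align}
  |E_{0,\eta'}W_\chi-\chi(\eta')|\le\eps\chi(\eta')+o(1),
  \quad\text{uniformly in }\eta'\in D.
  \label{eq:similar}
\end{align}

\smallskip\noindent
\emph{Step 4: combining the local tests.}
Cover a compact $D'\subset D^\circ$ by finitely many of the balls $U'$.
Take functions $\chi_i$ supported in them, with $\sum\chi_i\le1$
everywhere and equality on $D'$.  Let $W=(1+2\eps)^{-1}\sum W_{\chi_i}$.
By \eqref{eq:gain} and \eqref{eq:similar}, for large $k$, $W$ satisfies
the constraints in \eqref{eq:rho} and
\begin{align*}
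  E_{\theta,\eta}W\ge(1-4\eps)e^{k\theta(J_\eta(c)-4\eps)},
  \qquad\eta\in D',\ 0\le\theta\le k^{-1/2}.
\end{align*}
Let $\eps\downarrow0$ and $D'\uparrow D^\circ$ slowly enough with $k$.
This gives $W_k$ with the lower bound in \eqref{eq:adapt}.  Assumption 1
holds at each $\eta$, so Theorem \ref{thm:main}(a) gives the upper bound.

It remains to integrate over $\Pi$.  We have
$f_{\theta,\eta}\le f_{0,\eta}e^{\theta M}$.  By Chernoff's bound, there
is $C$ with $P_{\theta,\eta}(\hat x(M)>C)\le e^{-kc}$ for all $\eta$ and
small $\theta$.  So every $W$ in \eqref{eq:rho} satisfies
$E_{\theta,\eta}W\le e^{Ck\theta}+1$.  Theorem \ref{thm:main}(a) and
Fatou's lemma now give $\limsup\rho_k(c)\le\Psi(c)$, while
\eqref{eq:adapt} gives $E_aW_k\to\Psi(c)$.  The function $\Psi$ is
continuous with $\Psi(0+)=1$.  Since each $J_\eta$ is concave and
nondecreasing, $\Psi$ is strictly increasing until it reaches its
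supremum.  The claim on $V_*$ follows from \eqref{eq:N} and Proposition
\ref{prop:reduce}. \qed

\pf{ of Proposition \ref{prop:small}}
Take $f_0=f_{0,\eta}$, and let $\tilde g=g-w^T\nabla_\eta\ell$ attain the
minimum.  The function
$[\ell(0,\eta+\eps w,\cdot)-\ell(0,\eta,\cdot)]/\eps\in\cU$ differs from
$w^T\nabla_\eta\ell$ by $O(\eps M)$.  Hence, for small $\lambda$,
\begin{align*}
  J_\eta(c)\le\frac{c+\ln E_0e^{\lambda\tilde g}}\lambda
  =\frac c\lambda+\frac\lambda2E_0\tilde g^2+O(\lambda^2).
\end{align*}
Taking $\lambda$ proportional to $\sqrt c$ gives the upper bound.  Let
$v$ be bounded and orthogonal to 1 and $\nabla_\eta\ell$, with
$E_0v^2=1$.  For small $t$, $\mu=(1+tv)P_0$ belongs to $\cV$, because
$L_\mu$ is $C^2$-close to $L_{P_0}$ and has zero gradient at $\eta$.
Also, $K(\mu)\sim t^2/2$ and $\mu(g)=tE_0(v\tilde g)$.  Such $v$ are
dense in the unit sphere of the orthogonal complement of 1 and
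$\nabla_\eta\ell$, so Lemma \ref{lem:dual} gives the lower bound. \qed

\end{document}
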